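\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\MM}{\mathcal M}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Larger rate regions and efficient decoders for the classical-quantum broadcast channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hirche and Morgan used polar codes to achieve the Marton-Gelfand-Pinsker (MGP) region of two-user binary-input classical-quantum broadcast channels. We improve both the rates and the decoder. Whenever the two states of the first receiver fail to commute, there is a classical second receiver for which two-letter coding goes beyond the MGP region. For each fixed $k$ there are binary-input channels, with a qubit and a bit as outputs, on which the $k$-letter MGP region is exceeded by a factor arbitrarily close to the optimal value $2$. On other binary-input channels its sum rate is exceeded by a factor arbitrarily close to $5/4$. Finally, for any finite input alphabet, finite-dimensional outputs and fixed $k$, each fixed point of the $k$-letter region is approached within $\epsilon$ by modified polar codes whose block length and non-uniform encoding and decoding circuits have size polynomial in $1/\epsilon$.
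\end{abstract}

\section{Introduction}

A coding theorem raises two questions: whether its rates are the best possible, and whether its codes can be operated at reasonable cost. We study both for a sender who addresses two receivers through one channel.

For classical broadcast channels the standard inner bound is due to Marton \cite{M79} and, with a common message, to Gelfand and Pinsker \cite{GP80}. Huang, Liu and Liu \cite{HLL26} recently showed that it can grow when applied to two letters, and Salek and Smith \cite{SS26} then characterized the capacity region by stationary auxiliary variables of unbounded size. Binary inputs are special, because there Marton's sum rate reduces to randomized time division \cite{GJNW13}. We know of no published binary-input channel on which the bound fails to be tight.

Coding for quantum receivers was developed in \cite{YHD11,SW15,RSW16}. Hirche and Morgan \cite{HM15} obtained the MGP region for binary inputs and binary auxiliary variables by adapting the polar scheme of \cite{MHSU15}. Sen \cite{S21} proved Marton's bound with a common message for general alphabets by simultaneous decoding.

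These works do not provide efficient receivers. Classical polar codes \cite{A09} come within $\epsilon$ of capacity at a cost polynomial in $1/\epsilon$ \cite{GX15,HAU14,BGNRS22}. Their classical-quantum version \cite{WG13} needs collective measurements, whose implementation was studied in \cite{WLH13}. Belief propagation with quantum messages handles pure states and their heralded mixtures \cite{R17,MPPR26}. For general states a subexponential block length was shown in \cite{HR18}.

We prove two results. Theorem~\ref{thm:rates} shows that the MGP region, even with arbitrary auxiliary alphabets, is not in general the capacity region for the class of channels in \cite{HM15}. One use of a binary-input channel has the same mutual informations as some classical channel, but several uses do not, and a code can exploit the difference. Theorem~\ref{thm:eff} achieves each point of the MGP region and of its multi-letter extensions, including the new rates, with circuits of size polynomial in the inverse gap.

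Section~\ref{sec:not} collects definitions and known facts. Section~\ref{sec:rates} establishes the larger rates, Section~\ref{sec:eff} constructs the codes, and Section~\ref{sec:con} concludes.

\section{Notation and definitions}\label{sec:not}

Information is measured in bits unless stated otherwise, and $h$ is the binary entropy. A classical-quantum broadcast channel is a map $W:x\mapsto\rho_x^{B_1B_2}$ from a finite alphabet to states of finite-dimensional systems. A code carries independent uniform messages of rates $R=(R_0,R_1,R_2)$. Receiver $l\in\{1,2\}$ must recover messages $0$ and $l$ from its outputs. The error probability is averaged over the messages.

\subsection{Rate regions}

For finite random variables $V,V_1,V_2$ and an input $X=\varphi(V,V_1,V_2)$, the MGP inequalities are
\begin{equation}\label{mgp}
\begin{split}
R_0&\le\min_l I(V;B_l),\\
R_0+R_l&\le I(V,V_l;B_l),\qquad l=1,2,\\
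R_0+R_1+R_2&\le\min_l I(V;B_l)+I(V_1;B_1|V)+I(V_2;B_2|V)-I(V_1;V_2|V).
\end{split}
\end{equation}
Let $\MM_k$ be the set of $R\ge0$ such that $kR$ satisfies \eqref{mgp} for $W^{\otimes k}$ and some choice of auxiliaries. The region of \cite{HM15} is contained in $\MM_1$. Each $\MM_k$ is convex, since a time-sharing variable can be included in $V$. The union of the $\MM_k$ is dense in the capacity region: take the three messages of a code as auxiliaries and apply Fano's inequality.

\subsection{Polar transforms}

For a binary-input channel $W:x\mapsto\rho_x$ with one receiver, $I(W)$ is the Holevo information of the uniform input, and
\[
Z(W)=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1,\qquad D(W)=\tfrac12\|\rho_0-\rho_1\|_1 .
\]
We have $1-Z\le D\le\sqrt{1-Z^2}$. Measurements cannot decrease $Z$, and some measurement preserves it \cite{FG99}. Send $U_1\oplus U_2$ and $U_2$, with $U_1,U_2$ independent and uniform, through two copies of $W$. Then $W^-$ is the channel from $U_1$ to the outputs, and $W^+$ is the channel from $U_2$ to the outputs and $U_1$. By \cite{WG13},
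\begin{equation}\label{wg}
I(W^-)+I(W^+)=2I(W),\quad Z(W^+)=Z^2,\quad Z(W^-)\le2Z-Z^2,\quad I(W)\le\sqrt{1-Z^2}.
\end{equation}

We also use strong polarization of classical sources. Let $(A,Y)$ be a finite i.i.d.\ source with $A$ binary, and let $U^N$ be the polar transform of $A^N$. There is a constant $c>0$ such that
\begin{equation}\label{strong}
\#\{i:H(U_i|U^{i-1},Y^N)\ge1-N^{-3}\}\ge N\bigl(H(A|Y)-O(N^{-c})\bigr).
\end{equation}
This is \cite[Theorems 1.6 and 1.10]{BGNRS22}, applied to the symmetric channel $x\mapsto(x\oplus A,Y)$.

\subsection{Circuits and successive measurements}

Quantum circuits consist of arbitrary one- and two-qubit gates, with ancillas in $\ket0$. Channel outputs are embedded in qubits. The circuits are non-uniform: the choices made in designing a code are built into them. For a gap $\epsilon\to0$, \emph{polynomial} means $\epsilon^{-O(1)}$, and \emph{negligible} means $O(\epsilon^c)$ for every $c$.

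A circuit \emph{block-encodes} $A$ if its block with all ancillas in $\ket0$ is $A$. We use three facts from \cite{GSLW19}. Products and convex combinations of block-encoded operators can be block-encoded. A block-encoding of a Hermitian $H$ yields $e^{i\tau H}$ to error $\delta$ at a cost polynomial in $|\tau|$ and $1/\delta$. A block-encoding of $U/\kappa$, with $U$ unitary, yields $U$ at a cost polynomial in $\kappa$ and $1/\delta$. All three tolerate an inverse-polynomial error in the given blocks.

The next lemma is the usual gentle measurement argument.

\begin{lemma}\label{lem:gentle}
Let classical variables $S_1,\dots,S_J$ be correlated with a system $B$. Suppose that circuit $j$, given $B$ and the true $S_1,\dots,S_{j-1}$, finds $S_j$ with error probability $p_j$. Then a circuit of comparable total size finds all of them with error probability at most $(\sum_j\sqrt{2p_j})^2$.
\end{lemma}
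\begin{proof}
Purify the state. Run each circuit coherently, copy its answer and run it backwards. On the undisturbed state with correct earlier answers, the result has inner product $1-p_j$ with the vector in which the true $S_j$ is appended and nothing else changes. Their distance is $\sqrt{2p_j}$. Add these distances.
\end{proof}

\section{Broadcast channels with binary input}\label{sec:rates}

\begin{theorem}\label{thm:rates}
The following hold for binary-input channels.
\begin{enumerate}
\item[(a)] If the states $\rho_0,\rho_1$ of the first receiver do not commute, there is a classical channel to the second receiver, with finitely many outputs, for which $\MM_2\not\subset\overline{\MM_1}$.
\item[(b)] For every $k$ and $\delta\in(0,1)$ there are a channel, an integer $r$ and a point $R\in\MM_r$ with $R\notin(2-\delta)\overline{\MM_k}$. The first receiver gets a pure qubit and the second the output of a binary symmetric channel. The factor is optimal: the capacity region always lies in $2\MM_1$.
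\item[(c)] For every $k$ and $\delta>0$ there are a channel with output dimensions $4$ and $3$ and an integer $r$ such that the largest sum rate in $\MM_r$ is more than $5/4-\delta$ times that in $\MM_k$.
\end{enumerate}
\end{theorem}

\subsection{Non-commuting outputs}

We prove (a). Let $\chi(p)=I(X;B_1)$ when $\Pr[X=1]=p$, and let $C=\chi(p^*)$ be its maximum. The states are neither equal nor orthogonal, so $0<\chi(p)<h(p)$ for $0<p<1$.

We first construct a classical channel $Y_*$ with $I(X;Y_*)=\chi(p)$ for all $p$; compare the classical representations in \cite{LHC25}. Every two-dimensional normed space embeds isometrically in $L^1$ \cite{H63}. Hence there are $f_0,f_1$ with $\int|af_0+bf_1|=\|a\rho_0+b\rho_1\|_1$ for all real $a,b$. Taking $a=b=1$ shows that $f_0f_1\ge0$, so we may assume that both are probability densities. They define $Y_*$. Frenkel's formula \cite{F23}, in the form of \cite{HT24}, gives the relative entropy in nats as
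\[
D(\rho\|\sigma)=\int_1^\infty\Bigl(\frac{\tr(\rho-\gamma\sigma)_+}{\gamma}+\frac{\tr(\sigma-\gamma\rho)_+}{\gamma^2}\Bigr)d\gamma .
\]
It also holds for densities. Relative entropies between mixtures of $\rho_0,\rho_1$ therefore equal those between the same mixtures of $f_0,f_1$. In particular $I(X;Y_*)=\chi(p)$.

Now use two letters with the law $q(x_1,x_2)=(1+\theta(-1)^{x_1+x_2})/4$. Put $\rho=(\rho_0+\rho_1)/2$ and $\Delta=(\rho_0-\rho_1)/2$, and restrict to the support of $\rho$. In nats,
\begin{equation}\label{two}
I(X^2;B_1^2)=2\chi(1/2)-D(\rho\otimes\rho+\theta\Delta\otimes\Delta\,\|\,\rho\otimes\rho),
\end{equation}
and likewise for $Y_*$. For a traceless Hermitian $\Xi$ we have $D(\sigma+\theta\Xi\|\sigma)=\theta^2g_\sigma(\Xi)/2+O(\theta^3)$, where, in an eigenbasis of $\sigma$,
\[
g_\sigma(\Xi)=\sum_{i,j}|\Xi_{ij}|^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}
=\EE\sum_{i,j}\frac{|\Xi_{ij}|^2}{\sqrt{\lambda_i\lambda_j}}\,e^{\mathrm i\tau\ln(\lambda_i/\lambda_j)} .
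\]
Here $\tau$ has density $(\pi/2)\cosh^{-2}(\pi\tau)$, whose characteristic function is $(\omega/2)/\sinh(\omega/2)$, as in \cite{SBT17}.

Let $F(\tau)$ be the last sum for $(\sigma,\Xi)=(\rho,\Delta)$. It is real. It is not constant, because $\Delta$ does not commute with $\rho$. Thus
\[
g_{\rho\otimes\rho}(\Delta\otimes\Delta)=\EE F^2>(\EE F)^2 .
\]
For $Y_*$ the one-letter coefficient is also $\EE F$, since the relative entropies agree. The classical coefficient is multiplicative, so for two letters it is $(\EE F)^2$. By \eqref{two} we can fix a small $\theta>0$, and then $e\in(0,1)$, such that under $q$
\[
(1+e)a<I(X^2;Y_*^2),\qquad a:=I(X^2;B_1^2).
\]

The second receiver's output $Y$ is a finitely quantized copy of $Y_*$, accompanied with probability $e$ by a second, conditionally independent copy. Then $I(X;Y)\le(1+e)\chi(p)$ for every $p$. Two unquantized copies carry strictly more than $C$ at $p^*$, because $0<\chi<h$. For a fine enough quantization, therefore,
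\[
I(X;Y)>C\ \text{ under }p^*,\qquad b:=I(X^2;Y^2)>(1+e)a\ \text{ under }q .
\]

Consider a point of $\MM_1$ and put $\iota=I(X;B_1|V,V_1)$. We have $R_0+R_1\le C-\iota$. Also
\[
I(V_2;Y|V)-I(V_1;V_2|V)\le I(V_2;Y|V,V_1)\le I(X;Y|V,V_1)\le(1+e)\iota,
\]
so $R_0+R_1+R_2\le C+e\iota$. Together these give
\begin{equation}\label{half}
(1+e)(R_0+R_1)+R_2\le(1+e)C .
\end{equation}

For two letters let $X^2$ be i.i.d.\ with parameter $p^*$. For small $\nu>0$ this law is a mixture in which $q$ has weight $\nu$. Let $V$ be an erasure symbol on that component and $V=X^2$ otherwise. Take $V_1$ constant and $V_2=X^2$. Then
\[
I(V;B_1^2)=2C-\nu a,\qquad I(V_2;Y^2|V)=\nu b,\qquad I(V,V_2;Y^2)=2I(X;Y)>2C .
\]
For small $\nu$, the point $(0,C-\nu a/2,\nu b/2)$ thus lies in $\MM_2$. It violates \eqref{half}, which proves (a).

\subsection{Weak channels}

Write $\sigma_i=(-1)^{X_i}$. Call a family of binary-input channels \emph{weak with scale} $C\to0$ if, for each fixed $k$ and uniformly over the law of $X^k$,
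\[
I(X^k;B^k)=C\,(v+o(1)),\qquad v=\sum_{i=1}^k\Var\sigma_i .
\]

\begin{lemma}\label{lem:weak}
If the channels to the two receivers are weak with scales $C_1\le C_2$, then for fixed $k$ all points of $\MM_k$ satisfy
$(R_0+R_1)/C_1+R_2/C_2\le1+o(1)$.
\end{lemma}
\begin{proof}
Let $J(U)=\sum_i\EE\Var(\sigma_i|U)$, so that $I(X^k;B_l^k|U)=C_l(J(U)+o(1))$. Add the bound on $R_0+R_1$ with weight $1/C_1-1/C_2$ to the sum bound with weight $1/C_2$. This gives
\begin{align*}
k\Bigl(\frac{R_0+R_1}{C_1}+\frac{R_2}{C_2}\Bigr)
&\le\frac{I(V,V_1;B_1^k)}{C_1}+\frac{I(V_2;B_2^k|V)}{C_2}\\
&\le k-J(V,V_1)+J(V)-J(V,V_2)+o(1).
\end{align*}
The sum rate is nonnegative, so $I(V_1;V_2|V)=O(C_2)=o(1)$. The variables $e_{li}=\EE[\sigma_i|V,V_l]-\EE[\sigma_i|V]$ are bounded and centred given $V$. Pinsker's inequality therefore gives $\EE e_{1i}e_{2i}=o(1)$. Hence
\[
0\le\sum_i\EE\bigl(\sigma_i-\EE[\sigma_i|V]-e_{1i}-e_{2i}\bigr)^2=J(V,V_1)+J(V,V_2)-J(V)+o(1).\qedhere
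\]
\end{proof}

We use three weak families. For each, $I_r$ denotes the information received about a uniform bit that is sent $r$ times.

\emph{Pure states.} The channel $\mathsf P_s$ outputs $\sqrt{1-s}\,\ket0+(-1)^x\sqrt s\,\ket1$. Let $\bar\rho$ be the average state of $k$ uses, and let $d_H$ be the Hamming distance between two independent inputs. Then $\tr\bar\rho^2=\EE(1-2s)^{2d_H}=1-2sv+O(s^2)$. If $1-q$ is the largest eigenvalue of $\bar\rho$, then
\[
(1-q)^2\le\tr\bar\rho^2\le\min\{1-q,\,(1-q)^2+q^2\},
\]
so $q=sv+O(s^2)$. The entropy of $\bar\rho$ is $h(q)+O(q)$. Thus $\mathsf P_s$ is weak with scale $h(s)$. For $rs\le1/2$,
\begin{equation}\label{repP}
I_r=h\bigl((1-(1-2s)^r)/2\bigr)\le h(rs).
\end{equation}

\emph{Bits.} The binary symmetric channel with crossover probability $(1-t)/2$ is weak with scale $C=t^2/(2\ln2)$, by expanding the output entropy around the uniform law. The sum of $r$ output signs has squared correlation at least $rt^2/(1+rt^2)$ with the input sign. Since $1-h((1-u)/2)\ge u^2/(2\ln2)$, and since $I_r\le rI_1$,
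\begin{equation}\label{repB}
I_r=rC(1+o(1))\qquad\text{whenever }rC\to0 .
\end{equation}
The joint output of this channel and $\mathsf P_s$ is weak with the sum of the two scales. Indeed, conditioning on the $k$ output bits changes $v$ by $O(t)$.

\emph{Erased pure states.} Deliver the output of $\mathsf P_{s'}$ with probability $p$, and an erasure flag otherwise. Two or more of $k$ outputs arrive with probability $O(p^2)$. So the family is weak with scale $ph(s')$ if $s'\to0$ and $p=o(h(s'))$. By \eqref{repP} and concavity, for $rps'\le1/2$,
\begin{equation}\label{repE}
(1-(1-p)^r)\,h(s')\le I_r\le h(rps').
\end{equation}

In all these channels a known flip of the input can be undone by a unitary on the output.

\begin{proof}[Proof of Theorem~\ref{thm:rates}(b)]
Give the first receiver $\mathsf P_s$, with $C_1=h(s)$. Give the second a binary symmetric channel of scale $C_2=KC_1$, where $K>1/\delta$ is fixed. Let $s\to0$, $L=\log(1/s)$ and $r=\lfloor1/(sL^2)\rfloor$. Take $V$ uniform on $\{0,1\}^r$, $V_1$ constant and $V_2$ an independent uniform bit. The input is $V$ with $V_2$ added to every position.

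We have $h(rs)=o(rC_1)$ and $rC_2\to0$. By \eqref{repP} and \eqref{repB},
\[
I(V;B_1^r)\ge rC_1-h(rs)=rC_1(1-o(1)),\qquad I(V_2;B_2^r|V)=rC_2(1+o(1)).
\]
Hence $(1-o(1))(0,C_1,C_2-C_1)\in\MM_r$. At this point the left side of the bound in Lemma~\ref{lem:weak} tends to $2-1/K>2-\delta$.

For optimality, let $C_l$ now be the Holevo capacities of the two marginal channels of an arbitrary $W$. We may assume both are positive. Put $1/C_0=1/C_1+1/C_2$. The region $\MM_1$ contains $(0,C_1,0)$ and $(0,0,C_2)$. It also contains $(C_0,0,0)$: take $V=X$ and mix the two optimal input laws with weights $C_0/C_1$ and $C_0/C_2$. Achievable rates satisfy $R_0+R_l\le C_l$, so $\sum_{i=0}^2R_i/C_i\le2$. Convexity gives $R/2\in\MM_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(c)]
Let $s\to0$, $L=\log(1/s)$, $s'=2^{-\sqrt L}$ and $C=2h(s)$. The first receiver gets $\mathsf P_s$ together with a binary symmetric channel of scale $C/2$. The second gets $\mathsf P_{s'}$ with probability $p=C/h(s')$. Both channels are weak with scale $C$. By Lemma~\ref{lem:weak}, sum rates in $\MM_k$ are at most $C(1+o(1))$.

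Set $r_1=\lfloor1/(C\sqrt L)\rfloor$ and $r_2=\lfloor s'/C\rfloor$. For $j=1,2$ we have $r_jC\to0$ and $\log(1/(r_js))=o(L)$, so $h(r_js)=o(r_jC)$. By \eqref{repP} and \eqref{repB}, the first receiver has $I_{r_j}=r_jC(1/2+o(1))$. Next, $r_1ps'\sim1/L$ and $r_2p\to0$. By \eqref{repE}, the second receiver has $I_{r_1}=o(r_1C)$ and $I_{r_2}=r_2C(1+o(1))$.

Use $r=2r_1r_2$ letters. Divide one half into groups of length $r_1$ and the other into groups of length $r_2$. Give each group an independent uniform bit, and let $V_j$ consist of the bits of the groups of length $r_j$. The input is an independent uniform string $V\in\{0,1\}^r$, with each group's bit added throughout that group.

In units of $rC$, and up to $o(1)$, we have $I(X^r;B_l^r)=1$ and $I(X^r;B_l^r|V)=1/2$ for both $l$. Consequently
\[
I(V;B_l^r)=\tfrac12,\qquad I(V_1;B_1^r|V)=\tfrac14,\qquad I(V_2;B_2^r|V)=\tfrac12,\qquad I(V_1;V_2|V)=0 .
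\]
Thus $(1-o(1))(0,3C/4,C/2)\in\MM_r$.
\end{proof}

\section{Efficient polar codes for the broadcast channel}\label{sec:eff}

The input alphabet is now any finite set.

\begin{theorem}\label{thm:eff}
Fix a classical-quantum broadcast channel, an integer $k$ and a point $R\in\MM_k$. There is a constant $c$, depending on these data, such that for every $\epsilon\in(0,1/2)$ some code has rates at least $R_i-\epsilon$ and error probability at most $\epsilon$. Its block length, the size of its deterministic classical encoding circuit and the sizes of its two quantum decoding circuits are at most $\epsilon^{-c}$.
\end{theorem}

We first implement the necessary measurements at a cost governed by a product of condition numbers. We then modify the polar code so that this product is polynomial. Compression and chaining turn the result into a broadcast code.

\subsection{Polar decomposition along a tree}

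\begin{proposition}\label{prop:tree}
In a complete binary tree of depth $n$, let each leaf carry an invertible $d\times d$ matrix $T_0$. At a node $v$ of height $t$ with children $v',v''$, let
\[
T_v=K_v(T_{v'}\otimes T_{v''}),
\]
where $K_v$ is diagonal with entries in $[1/\kappa_t,\kappa_t]$ and $\kappa_t\ge2$. Put $P=\prod_t\kappa_t$. The unitary factor in the polar decomposition of the root matrix can be implemented to error $\delta$ with a number of gates polynomial in $d$, $P$, $1/\delta$ and $\|\ln T_0T_0^\dagger\|$.

Here a controlled one-qubit gate that depends on the entry $k$ of $K_v$ at the current basis label counts as one gate. Only two such \emph{$K$-gates} are used: the reflection about $(1,k)$, and the rotation with cosine $(k+1/k)/(4\kappa_t)$.
\end{proposition}

Write $\Gamma_v=T_vT_v^\dagger$, so that $\Gamma_v=K_v(\Gamma_{v'}\otimes\Gamma_{v''})K_v$. These operators can be exponentially ill-conditioned. However, their logarithms, and those of the tensor products, have norm at most $\Theta_0=P(\|\ln T_0T_0^\dagger\|+2\ln P)$.

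Fix a power of two $\Theta\ge200(\Theta_0+1)$. A \emph{threshold} is a multiple $y$ of $2^{-b}$ in $[-\Theta,\Theta)$. Both $\Theta$ and $2^b$ will be polynomially large. Define
\[
u(a)=\frac{1-ia}{1+ia},\qquad O_\Gamma=\sum_y\ket y\bra y\otimes u(e^{-y}\Gamma).
\]
For $\xi=\sum_y\ket y\xi_y$ we use the weighted norm
\[
\|\xi\|_\Gamma^2=\sum_y\langle\xi_y,c(\ln\Gamma-y)\xi_y\rangle,\qquad
c(\omega)=\int_0^1(2\cosh\omega)^{-2\tau}\,\frac{d\tau}{\sqrt\tau}.
\]
The weight $c(\omega)$ lies between two constant multiples of $(1+|\omega|)^{-1/2}$. Hence $\|\xi\|_\Gamma^2\le2\|\xi\|^2\le O(\sqrt\Theta)\|\xi\|_\Gamma^2$.

To lose only a constant factor per level we use the transducers of Belovs, Jeffery and Yolcu \cite{BJY24}. The composition and implementation arguments below are theirs, adapted to this norm. Let a circuit $S$ have an additional work register, and identify $\xi$ with $\xi\otimes\ket0$. Call $S$ a \emph{$(w,e)$-transducer for $\Gamma$} if there is a linear map $\Lambda$, into the subspace where the work register is orthogonal to $\ket0$, with
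\[
\|\Lambda\xi\|^2\le w\|\xi\|_\Gamma^2,\qquad
\|S(\xi+\Lambda\xi)-(O_\Gamma\xi+\Lambda\xi)\|\le e\|\xi\|_\Gamma .
\]
These bounds persist in the presence of spectator registers. The circuit $S^\dagger$ satisfies them for $O_\Gamma^\dagger$, with $\Lambda O_\Gamma^\dagger$ in place of $\Lambda$.

\begin{lemma}\label{lem:conj}
Let $K$ be diagonal with entries in $[1/\kappa,\kappa]$. A $(w,e)$-transducer for $\Gamma$ yields a $(\kappa^2(w+O(\sqrt\Theta)),\kappa e)$-transducer for $\Gamma'=K\Gamma K$, larger in size by a constant factor.
\end{lemma}
\begin{proof}
For each $y$ put $a=e^{-y}\Gamma$, $a'=KaK$ and $F=(1+ia)K(1+ia')^{-1}$. With $\phi=(1+ia')^{-1}\xi$ and $\psi=ia'\phi$,
\begin{align*}
(\xi,\;u(a)F\xi)&=(\phi,K\phi)+(\psi,-K^{-1}\psi),\\
(u(a')\xi,\;F\xi)&=(\phi,K\phi)-(\psi,-K^{-1}\psi).
\end{align*}
So the reflection about the graph of $K$, which is a $K$-gate, maps the first pair to the second.

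Add a flag qubit to index the two entries of a pair. Apply $S$ if the flag is $1$. Then apply the reflection if the old work register is $0$. With $\Lambda'\xi=\ket1(F\xi+\Lambda F\xi)$, this circuit has the claimed parameters provided that
\begin{equation}\label{weight}
\|F\xi\|_\Gamma\le\kappa\|\xi\|_{\Gamma'} .
\end{equation}

To prove \eqref{weight}, let $m=(1+a^2)^{-1}$, $m'=(1+a'^2)^{-1}$ and $Y=F/\kappa$. We have $\langle F\xi,mF\xi\rangle=\|K\phi\|^2$ and $\langle F\xi,(1-m)F\xi\rangle=\|K^{-1}\psi\|^2$. Therefore
\[
Y^\dagger mY\le m',\qquad Y^\dagger(1-m)Y\le1-m',
\]
and $Y$ is a contraction. The parallel sum identity
\[
\langle\xi,m(1-m)\xi\rangle=\min_{\xi_1+\xi_2=\xi}\bigl(\langle\xi_1,m\xi_1\rangle+\langle\xi_2,(1-m)\xi_2\rangle\bigr)
\]
then gives $Y^\dagger m(1-m)Y\le m'(1-m')$.

Hansen's inequality \cite{H80} states that $Y^\dagger A^\tau Y\le(Y^\dagger AY)^\tau$ for a contraction $Y$, $A\ge0$ and $0<\tau\le1$. With operator monotonicity of $A^\tau$ it gives $Y^\dagger(m(1-m))^\tau Y\le(m'(1-m'))^\tau$. Since $m(1-m)=(2\cosh\ln a)^{-2}$, integration over $\tau$ proves \eqref{weight}.
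\end{proof}

\begin{lemma}\label{lem:prod}
Let $0<\zeta\le1/\Theta$. There is $q=O(\log\Theta\,\log(1/\zeta))$ such that $(w,e)$-transducers for $\Gamma_1$ and $\Gamma_2$ yield a transducer for $\Gamma=\Gamma_1\otimes\Gamma_2$ with parameters
\[
\bigl(O(w+q\sqrt\Theta),\;O(e+\zeta\Theta^{1/4})\bigr).
\]
Its size is a constant times their total size, plus a polynomial in $q$ and $b$.
\end{lemma}
\begin{proof}
We first build a circuit with controlled queries to $O_{\Gamma_1}^{\pm1}$ and $O_{\Gamma_2}^{\pm1}$. It preserves $y$ and the joint eigenspaces, so we may fix $y$ and eigenvalues $e^{\omega_1},e^{\omega_2}$.

\emph{Two coins.} For $a>0$ let $\ket{\psi_a}$ be the unit vector along $\ket0+a\ket1$. A Hadamard test of $u(a)$, followed by a phase gate, prepares $\ket{\psi_a}$ up to a phase. For an integer $|z|\le\Theta/4$ put $y_1=\lfloor y/2\rfloor+z$ and $y_2=y-y_1$. Both are thresholds. Prepare two qubits with $a_j=e^{\omega_j-y_j}$, and apply a CNOT from the first to the second. On the branch where the two bits agreed, the first qubit is $\ket{\psi_a}$ with $a=e^{\omega_1+\omega_2-y}$, whatever $z$ was. This is a coherent variant of von Neumann's coin-pair procedure.

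Write $\omega_1-y_1=\beta+x$ and $\omega_2-y_2=\beta-x$. Here $2\beta=\omega_1+\omega_2-y$ and $x=z^*-z$, where $z^*$ does not depend on $z$, $|z^*|\le\Theta_0+1$ and $|\beta|\le\Theta$. Agreement and the outcomes $10$ and $01$ have probabilities in the ratio
\begin{equation}\label{coins}
2\cosh2\beta\;:\;e^{2x}\;:\;e^{-2x}.
\end{equation}

\emph{Searching for agreement.} A pass starts with the interval $[-\Theta/4,\Theta/4]$. While its length $\ell$ is at least $96$, choose $z$ uniformly from $2^{\lfloor\log(\ell/2)\rfloor}\ge\ell/4$ consecutive integers in its middle half, and toss the coins. Stop if they agree. Otherwise keep the upper three quarters of the interval on outcome $10$, and the lower three quarters on $01$.

Call $10$ with $x<0$, or $01$ with $x>0$, a mistake. Without mistakes $z^*$ stays in the interval. By \eqref{coins} a mistake has probability at most $e^{-2|x|-2|\beta|}$, which averages over $z$ to at most $12e^{-2|\beta|}/\ell$. The sum over a pass is at most $e^{-2|\beta|}/2$. Without mistakes the last step has $|x|\le128$. Hence a pass stops with probability at least an absolute positive constant. After $O(\log(1/\zeta))$ passes the probability of not having stopped is at most $\zeta^2$, and the expected number of passes used is $O(1)$.

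Charge each step $c(\beta+x)+c(\beta-x)$. Whatever the past, a step of length $\ell$ has expected charge $O(\ell^{-1/2})$. The steps with $\ell\ge3|\beta|/8$ thus cost $O((1+|\beta|)^{-1/2})$ per pass. The remaining steps cost $O(1)$ if reached. Reaching them requires a mistake, or a disagreement at the first step with $\ell<|\beta|/2$ while $|x|\le|\beta|/2$. This has probability $O(e^{-|\beta|})$. The total expected charge is therefore $O(c(2\beta))$.

\emph{Producing the phase.} Run the search coherently. Keep the random choices and coin outcomes, erase the thresholds after each use, and at the first agreement move the first coin to an output qubit. This circuit $A$ satisfies $A\ket0=\ket g\ket{\psi_a}+O(\zeta)$ for some unit vector $\ket g$. On $\ket g\otimes\mathbb C^2$, the operator $A(2\ket0\bra0-1)A^\dagger$ is therefore the reflection about $\ket{\psi_a}$, up to $O(\zeta)$. That reflection maps $\ket0-i\ket1$ to $u(a)(\ket0+i\ket1)$.

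Apply $A$ and swap the output with a spare qubit prepared along $\ket0-i\ket1$. Apply the reflection and a Pauli $Z$, swap back, reset the spare qubit unitarily and apply $A^\dagger$. This implements $O_\Gamma$ with error $O(\zeta)$.

There are four runs of $A^{\pm1}$. In each, the state at the output end of $A$ is within $O(\zeta)$ of $A\ket0$ with a unitary applied to the output qubit. This unitary, and all gates of $A$ after a given query, commute with a measurement of the records that determine that query. Each run therefore has the expected charge found above, up to $O(q\zeta)$. This excess is $O(\Theta^{-1/2})$, hence $O(c(2\beta))$.

Divide the whole circuit into $q$ stages, each consisting of at most one query followed by other gates. Let $\xi_t$ be the state before stage $t=0,\dots,q-1$, and $\xi_t^\bullet$ its queried component. Summing over thresholds and eigenspaces, we have shown
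\begin{equation}\label{mass}
\sum_t\|\xi_t^\bullet\|^2_{\Gamma_{j(t)}}=O(\|\xi\|_\Gamma^2),
\end{equation}
where $j(t)$ is the factor queried at stage $t$.

\emph{Composition.} Add a clock modulo $q$. Controlled on the clock and the query bit, apply the appropriate one of the two given transducers or their inverses. Each of these four circuits appears only once. Then, if their work registers are $0$, apply the other gates of the stage and advance the clock. With $\Lambda_t$ the map belonging to the query at stage $t$, define $\Lambda'$ by
\[
\xi+\Lambda'\xi=\sum_{t=0}^{q-1}\ket t(\xi_t+\Lambda_t\xi_t^\bullet).
\]
The circuit maps this vector to $\ket0\xi_q+\Lambda'\xi$, apart from the errors of the given transducers, which are orthogonal for different $t$. Since $\xi_q=O_\Gamma\xi+O(\zeta\|\xi\|)$, both bounds follow from \eqref{mass}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
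At a leaf, $O_\Gamma$ acts on a space of polynomial dimension and can be implemented exactly, so $w=e=0$. Apply the two lemmas alternately. Constants raised to the power $n$ are $P^{O(1)}$, because $2^n\le P$. For every $\Gamma_v$ and every $\Gamma_{v'}\otimes\Gamma_{v''}$ we obtain a transducer of polynomial size with
\[
w\le P^{O(1)}q\sqrt\Theta,\qquad e\le P^{O(1)}\zeta\Theta^{1/4}.
\]

To turn it into an ordinary circuit, prepare a counter in uniform superposition modulo a power of two $J$. Repeat $J$ times: apply $S$ if the counter is $0$, then decrement the counter if the work register is $0$. If $J^{-1/2}\ket0\Lambda\xi$ is added to the initial vector, each round converts one of the $J$ copies of $J^{-1/2}\xi$ and returns the added vector. So $O_\Gamma$ is implemented with error $O(\sqrt{w/J}+e\sqrt J)$. As $w$ grows only logarithmically in $1/\zeta$, polynomial $J$ and $1/\zeta$ give any inverse-polynomial accuracy.

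Next, $\operatorname{Re}u(e^{\omega-y})=\tanh(y-\omega)$. For $|\omega|\le\Theta_0$ its average over the thresholds is $-\omega/\Theta+O(2^{-b}+e^{-\Theta})$. We can thus block-encode $-(\ln\Gamma)/\Theta$ and, taking $\Theta$ and $2^b$ large enough, implement $\Gamma^{i\tau}$.

Finally write $T_v=\Gamma_v^{1/2}\Omega_v$ with $\Omega_v$ unitary, and $\Gamma=\Gamma_{v'}\otimes\Gamma_{v''}$. Then $\Omega_v=U_v(\Omega_{v'}\otimes\Omega_{v''})$ with the unitary $U_v=\Gamma_v^{-1/2}K_v\Gamma^{1/2}$. It satisfies
\[
\Gamma_v^{1/2}U_v\Gamma^{-1/2}+\Gamma_v^{-1/2}U_v\Gamma^{1/2}=K_v+K_v^{-1}.
\]
Take matrix elements between eigenvectors of $\Gamma_v$ and $\Gamma$, and use $\int e^{i\omega\tau}d\tau/\cosh\pi\tau=1/\cosh(\omega/2)$. This gives
\[
U_v=\int_{-\infty}^\infty\Gamma_v^{i\tau}(K_v+K_v^{-1})\Gamma^{-i\tau}\frac{d\tau}{2\cosh\pi\tau}.
\]
The integrand decays exponentially and has a polynomially bounded derivative. A Riemann sum of polynomial length, with the second $K$-gate, therefore block-encodes $U_v/(2\kappa_t)$ to inverse-polynomial accuracy. This yields $U_v$ to error $\delta2^{-n}$. Apply the leaf unitaries, and then all $U_v$ from the leaves to the root.
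\end{proof}

\subsection{Polar codes with bounded conditioning}

\begin{proposition}\label{prop:code}
Fix a binary-input channel $W$ with one receiver. There are a polynomial power of two $N$ and a polynomial-size encoder with the following properties. It takes at least $N(I(W)-\epsilon)$ message bits and some frozen bits. When all these are independent and uniform, its output is uniform on $\{0,1\}^N$, and a polynomial-size quantum circuit that knows the frozen bits recovers the message with negligible error.
\end{proposition}

Put $\delta=\epsilon^2$. The receiver first depolarizes each output with probability $\delta$. By continuity of the entropy this costs $O(\delta\log(1/\delta))$ in $I(W)$. We may thus assume that all output eigenvalues are at least $\delta/d$, where $d$ is the output dimension.

\emph{A potential.} We follow the potential method of \cite{GX15,HAU14}. The difference of the outputs of $W^-$ is a tensor product, so $D(W^-)=D^2$. The triangle inequality gives $D(W^+)\le\min\{2D,1\}$. With \eqref{wg}, the plus and minus transforms multiply $ZD$ by at most $Z\min\{2,1/D\}$ and $D(2-Z)$, respectively.

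Both factors are at most $2$. Their product $Z(2-Z)\min\{2D,1\}$ is at most $0.994$: this is clear for $D\le0.4$, and otherwise $Z\le\sqrt{0.84}$. By convexity the mean of their $\alpha$-th powers is at most $\lambda=(2^\alpha+0.497^\alpha)/2$. Fix $\alpha\in(0,1/4]$ so small that $\lambda<1$. Then $f=(ZD)^\alpha$ satisfies
\begin{equation}\label{contract}
f(W^-)+f(W^+)\le2\lambda f(W),\qquad f(W^+)\le(2Z(W))^\alpha f(W).
\end{equation}

\emph{Splitting the input.} Before each transform we apply rate splitting \cite{GRUW01}. Let $\eta$ be the power of two in $(\eta_0Z^4/2,\eta_0Z^4]$, where $\eta_0\le1/2$ is an absolute constant chosen below. For independent uniform bits $U_1,\dots,U_m$ define the martingale
\[
\mu_0=0,\qquad\mu_j=\mu_{j-1}+(-1)^{U_j}\nu_jg_{j-1},\qquad g_j=1-|\mu_j|,
\]
where $\nu_1=1-\eta$ and $\nu_j=1/2$ for $j\ge2$. Draw $X$ with $\EE[(-1)^X|U^m]=\mu_m$. This can be done exactly with $m+\log(1/\eta)$ further uniform bits, which are frozen. The bit $X$ is uniform. Let $W_j$ be the channel from $U_j$ to $U^{j-1}$ and the output of $W$.

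We have $g_1=\eta$. For $j\ge2$ the ratio $g_j/g_{j-1}$ lies in $[1/2,3/2]$, and it equals $1/2$ with conditional probability at least $1/2$. With $\gamma=(\sqrt{1/2}+\sqrt{3/2})/2<1$, it follows for $j\ge1$ that $g_{j-1}\ge\eta2^{-j}$ and $\EE\sqrt{g_j}\le\sqrt\eta\,\gamma^{j-1}$. The chain rule and $h(p)\le2\sqrt p$ give
\begin{equation}\label{loss}
I(W)-\sum_jI(W_j)\le H(X|U^m)\le2\gamma^{m-1}.
\end{equation}

The channel $W_1$ is $W$ preceded by a bit flip of probability $\eta/2$, so $D(W_1)\le D$. Applying a measurement that preserves $Z$, and subadditivity of the square root, gives $Z(W_1)\le Z+\sqrt{2\eta}$. For $j\ge2$ we have $D(W_j)=\nu_j\EE[g_{j-1}]D\le\sqrt\eta\,\gamma^{j-2}D$. Since $\eta^{1/4}\le Z$,
\begin{equation}\label{split}
f(W_1)\le(1+2\eta^{1/4})^\alpha f(W),\qquad f(W_j)\le(\eta^{1/4}\gamma^{j-2})^\alpha f(W)\quad(j\ge2).
\end{equation}

The \emph{children} of $W$ are the $2m$ channels $W_j^\pm$. Give $W_1^-$ the price $\kappa=4$, and every other $W_j^\pm$ the price $\kappa=2^{j+1}\eta^{-2}$.

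\begin{lemma}\label{lem:price}
There are absolute constants $\eta_0,\theta>0$ such that, whenever $f(W)>0$,
\[
\frac12\sum_{W'\text{ child of }W}f(W')\,\kappa(W')^\theta\le f(W).
\]
\end{lemma}
\begin{proof}
Let $\Sigma(\theta)$ be the left side divided by $f(W)$. By \eqref{contract} and \eqref{split},
$\Sigma(0)\le\lambda(1+2\eta_0^{1/4})^\alpha+O(\eta_0^{\alpha/4})$.
Fix $\eta_0$ so that this is at most some $\lambda'<1$.

Now $Z(W_1)=O(\eta^{1/4})$. So every child $W_j^\pm$ other than $W_1^-$ has potential $O(\eta^{\alpha/4}\gamma^{\alpha j})f(W)$. Choose $0<\theta_0\le\alpha/8$ with $2^{\theta_0}\gamma^\alpha<1$. Then $\Sigma(\theta_0)$ is at most an absolute constant $C'$. H\"older's inequality gives $\Sigma(\theta)\le(\lambda')^{1-\theta/\theta_0}(C')^{\theta/\theta_0}$, which is at most $1$ for small $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
\emph{The tree of channels.} Starting from $W$, form children repeatedly. A node at depth $t$ has weight $2^{-t}$, and $P$ denotes the product of the prices on its path. Stop at a node if $Z\le\delta$, and call it \emph{good}. Also stop if $D\le\delta^5$ or $P>\delta^{-3/\theta}$. Prices are at least $4$, so the depth is at most some $n=O(\log(1/\delta))$ independent of $m$.

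By Lemma~\ref{lem:price}, $\sum2^{-t}fP^\theta\le1$ over any set of nodes of which none descends from another. Internal nodes have $f\ge\delta^{3/2}$, so their total weight is at most $n\delta^{-3/2}$. Choose $m=O(\log(1/\delta))$ so that the weighted sum of the losses \eqref{loss} is at most $\delta$. The number of nodes, all prices and all $P$ are then polynomial.

Every leaf that is not good has $I\le2\delta fP^\theta$. Indeed, if $D\le\delta^5$, then $I\le\sqrt{2D}\le2\delta f$, because $Z>\delta$ and $\alpha\le1/4$. Otherwise $fP^\theta\ge\delta^{-3/2}$. The polar transform conserves information, so the good leaves have total weight at least $I(W)-3\delta$.

\emph{Measuring a good leaf.} The output of a node at depth $t$ consists of $2^t$ systems and a classical string independent of its input. For each value of the string we write the two states as
\[
\rho_x=T^\dagger(1+(-1)^xG)T,\qquad G\text{ real and diagonal},\quad\|G\|\le1;
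\]
compare the reverse tests of \cite{Ma13}. At the root, diagonalize $\rho^{-1/2}(\rho_0-\rho_1)\rho^{-1/2}/2$, where $\rho$ is the average state, and take for $T$ the diagonalizing unitary times $\rho^{1/2}$. The operations act on this form as follows.
\begin{itemize}
\item For $W_j$, put $E=1+\mu_{j-1}G\in[g_{j-1},2]$. The new pair is $E^{1/2}T$ and $\nu_jg_{j-1}G/E$. The new $G$ has norm at most $1-\eta$.
\item The minus transform of two such pairs gives $T'\otimes T''$ and $G'\otimes G''$.
\item For the plus transform with known first bit $u$, put $E=1+(-1)^uG'\otimes G''\in[\eta,2]$. The new pair is $E^{1/2}(T'\otimes T'')$ and $((-1)^uG'\otimes1+1\otimes G'')/E$.
\end{itemize}
Passing to a child therefore multiplies a tensor product of two matrices of the parent channel by a diagonal $K$. For $W_1^-$ we have $K=1$. In all cases $\eta^{3/2}2^{-j}\le K\le\sqrt8$. Thus Proposition~\ref{prop:tree} applies with the prices as the $\kappa_t$.

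Entries of $K$ and $G$ are computed from the classical string and the basis label by the recursion above. It has depth $O(\log(1/\delta))$ and all denominators are at least inverse-polynomial, so $O(\log^2(1/\delta))$ bits of precision suffice. Hence the $K$-gates have polynomial-size implementations of any inverse-polynomial accuracy.

With $\rho=T^\dagger T$ and $T=\Omega\rho^{1/2}$, the pretty good measurement has the elements
\[
\tfrac12\rho^{-1/2}\rho_x\rho^{-1/2}=\tfrac12\Omega^\dagger(1+(-1)^xG)\Omega .
\]
To perform it, apply $\Omega$, measure the basis label and toss a coin with the corresponding bias. Its error is at most twice the optimum \cite{BK02}, hence at most $1-D\le Z$. A polynomial-size circuit thus guesses the input of a good leaf with error at most $2\delta$.

\emph{The code.} Let $M$ be the power of two in $[\delta^{-3},2\delta^{-3})$, and let $N=2^nM$. A node at depth $t$ carries a string of $N2^{-t}$ bits. Strings of leaves that are not good are frozen. At a good leaf, cut the string into blocks of length $M$. Describe each block bijectively by message bits and a frozen syndrome of a shortened BCH code correcting $3\delta M$ errors. The syndrome has $O(\delta M\log M)$ bits.

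The encoder works from the leaves to the root, using the polar transform and the splitting rule. Every string is uniform. The rate is $I(W)-O(\delta\log(1/\delta))$, which is at least $I(W)-\epsilon$ for small $\epsilon$.

The decoder visits the tree depth first, in the order $W_1^-,W_1^+,W_2^-,\dots$. After finishing a subtree it recomputes the string at the top of that subtree. The joint law of all strings can also be generated from the root downwards, by drawing the splitting bits given $X$ independently at each position. By induction, given the true earlier strings, the undisturbed outputs therefore provide $N2^{-t}$ independent uses of the current node's channel with uniform inputs.

For a block at a good leaf, guess all $M$ bits and correct them using the syndrome. By Hoeffding's inequality this fails with probability at most $e^{-2\delta^2M}\le e^{-2/\delta}$. Apply Lemma~\ref{lem:gentle} with the \emph{corrected} blocks as the answers. There are polynomially many blocks, so the total error is negligible.
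\end{proof}

\subsection{Compression with quantum side information}

\begin{lemma}\label{lem:sw}
Fix a finite classical variable $A$ with finite-dimensional quantum side information $B$. For some polynomial power of two $N$, a deterministic polynomial-size circuit describes $A^N$ by at most $N(H(A|B)+O(\epsilon))$ bits. A polynomial-size quantum circuit recovers $A^N$ from the description and $B^N$ with negligible error. The same holds for any larger polynomial power of two.
\end{lemma}
\begin{proof}
The last claim follows by repetition. By the chain rule and Lemma~\ref{lem:gentle}, we may assume that $A$ is a bit. The channel $x\mapsto(x\oplus A,B)$ has information $1-H(A|B)$. Take the encoder $\mathrm{Enc}$ of Proposition~\ref{prop:code} for it, with length $N'$ and $k'$ message bits.

We chain the code-offset construction \cite{JW99} over $L$ source blocks $A_1,\dots,A_L$ of length $N'$, where $L$ is a power of two of order $1/\epsilon$. Let $m_1$ and the frozen strings $f_j$ be public, uniform and independent. Put $s_j=A_j\oplus\mathrm{Enc}(m_j,f_j)$, and let $m_{j+1}$ be the first $k'$ bits of $s_j$. By induction each pair $(m_j,f_j)$ is uniform and independent of the source.

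The description consists of $s_L$ and the last $N'-k'$ bits of every other $s_j$. It has the stated length. From $s_j$ and the side information of block $j$, the receiver decodes $m_j$. This reveals $A_j$ and completes $s_{j-1}$. The blocks use disjoint systems, so the errors add. Finally fix the public bits at values for which the error is at most its average.
\end{proof}

\subsection{The MGP region with common messages}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Replacing $W$ by $W^{\otimes k}$, we may assume $k=1$. It suffices to reach a gap $O(\epsilon)$ for small $\epsilon$. Fix auxiliaries satisfying \eqref{mgp}, written as bit strings. Define the nonnegative numbers
\[
H_*=\min_lH(V|B_l),\qquad r_0=R_0+H_*,\qquad r_l=R_l+H(V,V_l|B_l)-H_* .
\]
Substitution in \eqref{mgp} gives
\begin{equation}\label{det}
r_0\le H(V),\qquad r_0+r_l\le H(V,V_l),\qquad r_0+r_1+r_2\le H(V,V_1,V_2).
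\end{equation}
Let $L=\lceil1/\epsilon\rceil$. We send $L$ frames, each of $L$ blocks of length $N$. Here $N\ge\epsilon^{-4}$ is a polynomial power of two, at least as large as the lengths of all component codes.

\emph{Writing bits into the auxiliaries.} We shape as in \cite{HY13,MHSU15}. Generate the bit planes of a block one after another, with earlier planes as side information. In the polar transform of a plane, write uniform data at the positions counted in \eqref{strong}. Sample the other positions from their true conditional laws. These laws are computed to any polynomial precision by Ar{\i}kan's recursion, which only adds, multiplies and divides nonnegative numbers.

By the chain rule, the relative entropy of the i.i.d.\ law with respect to the exactly sampled law is $O(N^{-2})$. Including rounding, the generated block is within total variation $O(1/N)$ of the i.i.d.\ law. The sender transmits $\varphi(V,V_1,V_2)$ letter by letter.

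In the order $V,V_1,V_2$, the three sequences carry data at the rates $H(V)$, $H(V_1|V)$ and $H(V_2|V,V_1)$, up to $O(\epsilon)$. Each portion can be read from its own sequence. Reserve rate $r_0$ in $V$ for both receivers and give the rest of $V$ to receiver 1. The private rates are then
\[
\bigl(H(V,V_1)-r_0,\;H(V_2|V,V_1)\bigr).
\]
Exchanging the receivers gives the other corner of the region \eqref{det} for $(r_1,r_2)$. By time sharing among its blocks, a frame carries a common stream and two private streams at rates at least $r_i-O(\epsilon)$. Receiver $l$ can read its two streams once it knows the sequences $V$ and $V_l$.

\emph{Describing a frame.} By Lemma~\ref{lem:sw}, the sender computes two descriptions for block $j$ and receiver $l$. One describes $V^N$ given $B_l^N$, and the other describes $V_l^N$ given $V^N$ and $B_l^N$. Let $a_{l,j}$ be the first $\lfloor NH_*\rfloor$ bits of the former, padded if necessary. Both $a_{1,j}$ and $a_{2,j}$ are functions of that block's $V^N$.

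In the manner of the chaining in \cite{HU13,MHSU15}, the common description of the frame is
\[
a_{1,j+1}\oplus a_{2,j},\qquad j=1,\dots,L-1 .
\]
The private description for receiver $l$ contains all its description bits outside the $a_{l,j}$, together with $a_{1,1}$ for $l=1$ or $a_{2,L}$ for $l=2$.

Receiver 1 decodes forwards: from block $j$ it computes $a_{2,j}$, and so learns $a_{1,j+1}$. Receiver 2 decodes backwards in the same way. Within a block, Lemma~\ref{lem:gentle} allows $V_l^N$ to be decoded after $V^N$. The common description has rate at most $H_*$, and the private ones have rates at most $H(V,V_l|B_l)-H_*+O(\epsilon)$.

\emph{Joining the frames.} The streams of each frame carry fresh messages at rates $R_i$ and the descriptions of the preceding frame. They are masked with public uniform pads, so the data are uniform and independent of the past. By the definition of the $r_i$, everything fits except $O(\epsilon LN)$ bits per frame.

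These leftover bits and the descriptions of the last frame total $O(\epsilon L^2N)$ bits. We send them at the end, to each receiver in turn and again with pads. For this we use Proposition~\ref{prop:code} on two inputs that give the receiver different states. The rate is a positive constant, so $O(\epsilon L^2N)$ channel uses suffice. If receiver $l$ has no such pair of inputs, then $R_0=R_l=0$ and it needs nothing.

Each receiver decodes this final transmission, and then the frames from last to first. The rates are $R_i-O(\epsilon)$. Different blocks occupy disjoint systems. A first error must therefore be an error of some block decoder acting on an undisturbed block with correct descriptions. The union bound over blocks and receivers gives $O(L^2/N)$ plus a negligible term, which is below $\epsilon$.

All circuits have polynomial size. Fix the pads, the frozen bits and the sampling randomness at values for which the error is at most its average. This gives a deterministic encoder.
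\end{proof}

\section{Conclusion}\label{sec:con}

With quantum outputs, two input letters suffice for the MGP region to miss the capacity region by the largest possible factor, and for its sum rate to be suboptimal. Each point of a finite-letter region, and so a dense subset of the capacity region, can be approached with circuits polynomial in the inverse gap.

The polynomial depends on the point and its degree is large. We have not given an efficient procedure for designing the codes. We also leave open whether $5/4$ is the best sum-rate factor for binary inputs, and whether the MGP region is tight for binary inputs when both receivers are classical.

\end{document}
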